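# An Exponential Memory–Query Separation for Local Equilibria in Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth min-max problems in dimension $d$ whose loss is bounded below and may be nonconvex for the min-player. The max-player is confined to the unit ball, and we assume that it can efficiently compute a best response to any mixture of min-player strategies. The goal is an *$\varepsilon$-local equilibrium*: a pair of mixed strategies in which the max-player plays an $\varepsilon$-best response and every point played by the min-player is an approximate second-order local minimum.

We give a look-ahead algorithm that keeps a population of iterates and finds such an equilibrium with $\mathrm{poly}(d,1/\varepsilon)$ value, gradient and Hessian-vector queries. If the min-player has no spurious approximate local minima against any mixture, the output is an approximate global Nash equilibrium.

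We then prove that large memory is unavoidable, even for losses that are quadratic in the max-player's variable. There are absolute constants $c,C$ such that, for $C\le n\le d/8$, every randomized algorithm with $c\,dn/\log n$ bits of memory needs $2^{\Omega(d)}$ queries to draw one sample from an $n^{-C}$-local equilibrium. Thus $O(d)$ bits fail at constant accuracy, and $o(d^2/\log d)$ bits fail at inverse-polynomial accuracy.

## 1 Introduction

Algorithms for $\min_x\max_y f(x,y)$ with a nonconvex-nonconcave loss come in two kinds. The first kind keeps a constant number of iterates. It includes gradient descent-ascent (GDA) and its optimistic and extragradient variants, which can cycle among a few modes. The second kind keeps a population of strategies, as in the double oracle method (McMahan et al., 2003) and mixtures of GANs (Arora et al., 2017).

Keswani et al. (2022) asked how much can be guaranteed with the memory of GDA. In their algorithm the min-player proposes a move, simulates the max-player's ascent, and usually keeps the move only if the resulting loss has dropped. The algorithm always converges. Its equilibrium, however, protects only against moves drawn from the proposal distribution, and the min-player need not be at a local minimum of its loss. They identify this equilibrium with a global one for convex-concave losses.

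Suppose that the premise of their method holds in its strongest form, so that the max-player's ascent finds a true best response. Two questions remain. Can look-ahead then reach a local Nash equilibrium in polynomial time, allowing mixed strategies since pure ones need not exist? Can it do so with the memory of GDA?

**Our contributions.** We show that the answers are yes and no. All results assume that $f$ is bounded below, that it has bounded derivatives up to third order, and that $y$ lies in the unit ball.

1. Given an efficient best-response routine for the max-player, a population version of look-ahead finds an $\varepsilon$-local equilibrium with $\mathrm{poly}(d,1/\varepsilon)$ queries (Theorem 2.3). When $f$ is quadratic in $y$, it stores $\mathrm{poly}(1/\varepsilon)\log d$ vectors.
2. If, in addition, the min-player has no spurious approximate local minima against any mixture, the output is an approximate global Nash equilibrium (Corollary 2.4). No convexity is needed.
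3. For losses quadratic in $y$, an algorithm with $c\,dn/\log n$ bits needs $2^{\Omega(d)}$ queries to sample from an $n^{-C}$-local equilibrium, for any $C\le n\le d/8$ (Theorem 2.5). The hard games have a pure global saddle point. The population algorithm finds an almost optimal min-max point in them, while every small-memory algorithm misses the optimal value by a constant.

The lower bound covers any use of momentum, averaging, annealing, unrolling, restarts or compression that fits in the memory budget. To our knowledge, it is the first exponential separation between small-memory and large-memory query complexity for a smooth optimization problem at constant or inverse-polynomial accuracy.

**Related work**

*Guaranteed convergence.* Constrained first-order equilibria of general smooth games need exponentially many queries, whatever the memory (Daskalakis et al., 2021; Bernasconi et al., 2026). Mangoubi & Vishnoi (2021) and Keswani et al. (2022) obtain polynomial bounds for greedy equilibria instead. With a maximization oracle, Jin et al. (2020) approach a stationary point of $\max_y f(\cdot,y)$ using $O(1)$ vectors. That guarantee is first-order.

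*Mixed strategies.* Best-response oracles alone do not make large games tractable (Hazan & Koren, 2016). They do if they also solve linearly perturbed problems globally (Agarwal et al., 2019; Suggala & Netrapalli, 2020). We use no global oracle for the min-player. Our algorithm combines the accept-reject loop of Keswani et al. with three known ideas:

- playing a no-regret learner against best responses (Freund & Schapire, 1999);
- matrix multiplicative weights (Tsuda et al., 2005; Arora & Kale, 2007);
- splitting particles along negative curvature (Liu et al., 2019).

*Memory lower bounds.* Marsden et al. (2022) and Blanchard (2024) prove memory–query tradeoffs for convex problems. There, gradient descent already uses $O(1)$ vectors and $\mathrm{poly}(1/\varepsilon)$ queries, so the gap is at most polynomial in our accuracy regime. Raz (2016) proves an exponential memory–sample separation for learning parities. We use the hard-to-pebble graphs of Paul et al. (1977). We also use the standard way of extracting a pebbling from an oracle algorithm (Frank & Ammer, 2001; Dwork et al., 2005; Dziembowski et al., 2011). The new part is a smooth game, easy for the max-player, in which every local equilibrium forces such a graph to be evaluated.

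## 2 Theoretical results

Let $\mathcal Y$ be a compact subset of the unit ball of $\mathbb R^d$, and let $f:\mathbb R^d\times\mathcal Y\to\mathbb R$. A *mixture* is a finitely supported probability distribution. We extend $f$ to mixtures by taking expectations, and write $\Phi(\nu)=\max_{y\in\mathcal Y}f(\nu,y)$.

**Assumption 2.1.** *The loss $f$ is $1$-Lipschitz. It is $C^3$ in $x$, and its second and third $x$-derivatives have operator norm at most $1$. Moreover, $f\ge-1$ and $f(0,\cdot)\le1$.*

We call the max-player *tractable* if there is a routine $\mathsf{Ascend}(\nu,\eta)$ that returns $y$ with $f(\nu,y)\ge\Phi(\nu)-\eta$, using $\mathrm{poly}(d,1/\eta)$ values and gradients of $f(\nu,\cdot)$. Losses concave in $y$ on a convex set are one example.

Another example is a *quadratic* max-player, meaning that $\mathcal Y$ is the unit ball and
$$f(x,y)=f(x,0)+y^\top A(x)\,y$$
with $A(x)$ symmetric. Here $\mathsf{Ascend}$ runs the power method on $I+\mathbb E_\nu A$ from each basis vector, and returns the best of these results and $y=0$. It stores $O(1)$ vectors.

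**Definition 2.2.** *A point $x$ is an $\varepsilon$-local minimum of $h$ if $\|\nabla h(x)\|\le\varepsilon$ and $\nabla^2h(x)\succeq-\varepsilon I$. A pair of mixtures $(\nu,\mu)$ is an $\varepsilon$-local equilibrium if every point in the support of $\nu$ is an $\varepsilon$-local minimum of $f(\cdot,\mu)$, and $f(\nu,\mu)\ge\Phi(\nu)-\varepsilon$.*

The proposals, scores and hyperparameters of Algorithm 1 are specified in Appendix A.

---

**Algorithm 1** Look-ahead with a population

**input:** oracles for $f$, the routine $\mathsf{Ascend}$, and $\varepsilon\in(0,1]$

**hyperparameters:** population size $K$, number of proposals $T$, tolerance $\eta$

Set $x_1,\dots,x_K\leftarrow0$. Repeat the following *phase*.

1. Let $\nu$ be uniform on $x_1,\dots,x_K$, and set $f_{\rm old}\leftarrow f(\nu,\mathsf{Ascend}(\nu,\eta))$.
2. For $t=1,\dots,T$:
   - Form a proposal $\nu_t$ by shifting and splitting each $x_i$, using $y_1,\dots,y_{t-1}$.
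   - Set $y_t\leftarrow\mathsf{Ascend}(\nu_t,\eta)$.
   - If $f(\nu_t,y_t)\le f_{\rm old}-3\eta$, replace the population by $K$ independent samples from $\nu_t$ and start a new phase.
3. Let $\mu$ be uniform on $y_1,\dots,y_T$. Let $\nu^\star$ be uniform on the particles whose score is at most $\varepsilon/3$. **Return** $(\nu^\star,\mu)$.

---

**Intuition for the algorithm.** A single point may have negative curvature against $\mu$ and still be unable to move, because the max-player punishes both directions. A population can move in both directions at once, which cancels the first-order punishment. The proposals also learn from the responses that defeated earlier proposals. As a result, a long run of rejections certifies stability in all directions.

### 2.1 Convergence guarantees

**Theorem 2.3.** *Let $f$ satisfy Assumption 2.1, with a tractable max-player. With probability at least $9/10$, Algorithm 1 returns an $\varepsilon$-local equilibrium after $\mathrm{poly}(d,1/\varepsilon)$ evaluations of $f$, its gradient and its Hessian-vector products. Apart from the workspace of $\mathsf{Ascend}$, it stores $d\cdot\mathrm{poly}(1/\varepsilon)$ real vectors of length $d$. For a quadratic max-player, $\mathrm{poly}(1/\varepsilon)\log(2d)$ vectors suffice in total.*

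**Corollary 2.4.** *Suppose also that, for every mixture $\mu$, every $\varepsilon$-local minimum of $f(\cdot,\mu)$ has value at most $\inf_xf(x,\mu)+\varepsilon'$. Then the equilibrium returned satisfies*
$$\max_yf(\nu^\star,y)-\inf_xf(x,\mu)\le\varepsilon+\varepsilon'.$$

Indeed, $f(\nu^\star,\mu)$ is within $\varepsilon$ of the first term and within $\varepsilon'$ of the second.

### 2.2 The memory lower bound

An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$ between queries. It may freely read the step number and an infinite random tape, and its computation is unlimited. It chooses a query $(x,y)$ from these data, receives the value and all existing derivatives of $f$ there exactly, and computes its next state. Its output is a function of its final state and the tape.

**Theorem 2.5.** *There are absolute constants $c>0$ and $C\ge1/c$ with the following property. For all integers $n,d$ with $C\le n\le d/8$, there is a distribution over losses that satisfy Assumption 2.1 and have a quadratic max-player, such that:*

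1. *Each loss has a pure global saddle point. Call its value $f^\star$.*
2. *In every $n^{-C}$-local equilibrium $(\nu,\mu)$ of each loss,*
$$\Pr_{x\sim\nu}\big[\max_yf(x,y)\le f^\star+1/n\big]\ge1-1/n.$$
3. *If an $S$-bit algorithm with $S\le c\,dn/\log n$ makes at most $2^{cd}$ queries, then its output $\hat x$ satisfies*
$$\Pr\big[\max_yf(\hat x,y)\le f^\star+c\big]\le2^{-cd}.$$
*The probability is over the loss and the random tape.*

By Theorem 2.3 and part 2, a polynomial number of queries suffices to find an almost optimal global min-max point of these games. By part 3, small memory makes the same task exponentially expensive. The output is a single point, so its size is not the obstacle.

For quadratic max-players and small $\varepsilon\ge(8/d)^{C}$, we conclude that $\mathrm{poly}(1/\varepsilon)\log d$ stored vectors suffice, and that $d\,\varepsilon^{-\Omega(1)}$ bits are necessary to avoid exponentially many queries.

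**Comparison to notions of local optimality.** Every finitely supported Nash equilibrium satisfies Definition 2.2. For a quadratic max-player, so does every pure local Nash equilibrium, since a quadratic form has no spurious local maxima on the ball. If $f$ does not depend on $y$, the definition asks for an approximate local minimum, which perturbed gradient descent finds with $O(1)$ vectors (Jin et al., 2017). Thus each player's own task needs little memory in the hard games. The cost comes from solving the two tasks together.

## 3 Key ideas in the proof

**Step 1: Rejections certify an equilibrium.** Give a particle a random displacement with mean $r^2a$ and covariance $r^2\Sigma$. Up to an error $r^3$, its change in loss is linear in $(a,\Sigma)$. Each particle can therefore choose its displacement by no-regret learning. If all proposals are rejected, then almost every particle has small gradient and almost no negative curvature against the average response (Lemma B.2). Each accepted proposal lowers $\Phi$, which bounds the number of phases (Lemma B.3).

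**Step 2: Equilibria evaluate a graph.** In the hard game, each vertex $j$ of a directed acyclic graph has a secret key. A particle carries a label $j$ and two registers. If the registers hold the keys of the parents of $j$, the particle broadcasts the key of $j$. Particles dislike crowded labels, so an equilibrium uses every label. Registers are attracted to the parents' broadcasts. By induction, every key is broadcast (Lemma C.2).

**Step 3: A quadratic max-player carries all broadcasts.** One strategy $y$ has only $d$ coordinates, but a mixture acts through the matrix $\mathbb E\,yy^\top$. An extra min-player variable penalizes the max-player unless one block of this matrix is nearly isotropic. Another block is then proportional to the average of all $n$ broadcasts (Lemma C.3). A final switch rewards the particles that can broadcast the last key (Lemma C.4).

**Step 4: Evaluating the graph needs memory.** A query discloses a key only if it contains the parents' keys, and remembering a key costs $\Omega(d)$ bits. A successful run therefore yields a pebbling with $O(1+S/d)$ pebbles (Lemma C.5).

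## 4 Conclusion

Against a tractable max-player, look-ahead can reach a mixed local equilibrium with polynomially many queries. In the worst case no algorithm can do this with the memory of GDA, even when the max-player is quadratic. A method with that memory and a polynomial guarantee for all these losses must accept a weaker equilibrium, as the method of Keswani et al. does.

The exponents in Theorem 2.3 are large, and we make no practical claim for Algorithm 1. Its memory is counted in real vectors, and its exponent in $1/\varepsilon$ does not match that of the lower bound. The hard games are worst-case constructions. They are not concave in $y$, and their min-player has spurious local minima. Whether small memory suffices for concave max-players, or in the setting of Corollary 2.4, remains open.

## A The full algorithm

Throughout the appendices, $\psi(a)=\sqrt{1+\|a\|^2}$.

**Setting parameters.** Let
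$$r=\varepsilon^2/300,\qquad\eta=r^3,\qquad T=\lceil r^{-2}\ln(d+2)\rceil .$$
The population size $K$ is fixed in Lemma B.3.

**Proposals.** Fix a phase and a particle $x_i$, and omit the index $i$ where possible. Put
$$g_t=\nabla_xf(x_i,y_t),\quad H_t=\nabla_x^2f(x_i,y_t),\quad \mathsf G_t=\sum_{s<t}g_s,\quad\mathsf H_t=\sum_{s<t}H_s,$$
$$a_t=-\nabla\psi(r\mathsf G_t),\qquad M_t=\exp(-r\mathsf H_t/2).$$
Let $\hat M_t$ be a Taylor polynomial of this exponential with $\|\hat M_t-M_t\|_F\le r$. Since $\|\mathsf H_t\|\le T$, degree $\mathrm{poly}(1/\varepsilon,\log d)$ suffices.

Define a random vector $\zeta_t$ as follows. With probability $\|\hat M_te_j\|^2/(1+\|\hat M_t\|_F^2)$, it is the $j$th column of $\hat M_t$, normalized and multiplied by a uniform sign. With the remaining probability it is $0$. Then $\|\zeta_t\|\le1$, $\mathbb E\zeta_t=0$, and
$$\mathbb E\,\zeta_t\zeta_t^\top=\hat\Sigma_t:=\frac{\hat M_t\hat M_t^\top}{1+\|\hat M_t\|_F^2}.$$
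The proposal $\nu_t$ is the law of $x_i+r^2a_t+r\zeta_t$ for a uniformly random $i$.

**Scores.** The score of particle $i$ is
$$\hat s_i=\frac{\|\mathsf G_{T+1}\|}{T}+\frac{\ln(1+\|\hat M_{T+1}\|_F^2)}{2rT}.$$

**Storage.** The algorithm stores the particles and the responses $y_t$. It can recompute $a_t$, or any one column of $\hat M_t$, with polynomially many queries and $O(1)$ extra vectors. Hence it can sample from $\nu_t$, and evaluate $f(\nu_t,\cdot)$ and its gradient, without storing the at most $K(2d+1)$ points in the support of $\nu_t$. The total storage is $O(K+T)$ vectors plus the workspace of $\mathsf{Ascend}$.

## B Proof of convergence

Let $\Sigma_t$ and $s_i$ be defined like $\hat\Sigma_t$ and $\hat s_i$, with $M$ in place of $\hat M$. The map $M\mapsto M/\sqrt{1+\|M\|_F^2}$ is $1$-Lipschitz into the Frobenius unit ball. Therefore $\hat\Sigma_t$ and $\Sigma_t$ differ by at most $2r$ in trace norm. Also $|\hat s_i-s_i|\le r^2$.

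For $\mu$ uniform on $y_1,\dots,y_T$, the identity $\|M_{T+1}\|_F^2=\operatorname{tr}e^{-r\mathsf H_{T+1}}$ gives
$$s_i\ge\|\nabla_xf(x_i,\mu)\|+\tfrac12\max\{0,-\lambda_{\min}(\nabla_x^2f(x_i,\mu))\}.\tag{1}$$

**Proposition B.1.** *For every particle and all responses $y_1,\dots,y_T$,*
$$\frac1T\sum_{t=1}^T\Big(\langle g_t,a_t\rangle+\tfrac12\langle H_t,\hat\Sigma_t\rangle\Big)\le-s_i+4r.$$

*Proof.* The gradient of $\psi$ is $1$-Lipschitz, so
$$\psi(r\mathsf G_{t+1})\le\psi(r\mathsf G_t)-r\langle g_t,a_t\rangle+r^2/2 .$$
Summing, and using $\psi(a)\ge\|a\|$ and $T\ge r^{-2}$, gives
$$\frac1T\sum_t\langle g_t,a_t\rangle\le-\frac{\|\mathsf G_{T+1}\|}{T}+2r.$$

Let $Z_t=1+\operatorname{tr}e^{-r\mathsf H_t}$. The Golden–Thompson inequality and $e^{-rH_t}\preceq I-rH_t+r^2I$ give
$$Z_{t+1}\le Z_t\big(1-r\langle H_t,\Sigma_t\rangle+r^2\big).$$
Since $Z_1=d+1$, taking logarithms and summing gives
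$$\frac1T\sum_t\langle H_t,\Sigma_t\rangle\le-\frac{\ln Z_{T+1}}{rT}+2r.$$
Replacing $\Sigma_t$ by $\hat\Sigma_t$ costs at most $2r$. Add half of this bound to the previous one. $\square$

**Lemma B.2.** *If a phase rejects all $T$ proposals, then $(\nu^\star,\mu)$ is an $\varepsilon$-local equilibrium.*

*Proof.* By Taylor's theorem,
$$\mathbb Ef(x_i+r^2a_t+r\zeta_t,y_t)\le f(x_i,y_t)+r^2\Big(\langle g_t,a_t\rangle+\tfrac12\langle H_t,\hat\Sigma_t\rangle\Big)+r^3,$$
because $r^4/2+(r+r^2)^3/6\le r^3$. Let $\bar s$ be the mean of the $s_i$. Averaging over $i$ and $t$ and applying Proposition B.1,
$$\frac1T\sum_tf(\nu_t,y_t)\le f(\nu,\mu)-r^2\bar s+5\eta.$$
Each rejection implies $f(\nu_t,y_t)>f_{\rm old}-3\eta\ge\Phi(\nu)-4\eta$. Hence
$$\big(\Phi(\nu)-f(\nu,\mu)\big)+r^2\bar s\le9\eta.$$
Both terms on the left are nonnegative, so $\bar s\le9r$.

A deleted particle has $s_i\ge\varepsilon/4$. The deleted fraction is therefore at most $36r/\varepsilon\le\varepsilon/8$. A retained particle has $s_i\le\varepsilon/2$, so by (1) it is an $\varepsilon$-local minimum of $f(\cdot,\mu)$.

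Finally, $|f(x,y)-f(x,\mu)|\le2$ for all $x,y$. Thus, for every $y$,
$$f(\nu^\star,y)-f(\nu^\star,\mu)\le\frac{9\eta+\varepsilon/4}{1-\varepsilon/8}\le\varepsilon.\qquad\square$$

**Lemma B.3.** *For a suitable $K=d\cdot\mathrm{poly}(1/\varepsilon)$, there are at most $2/\eta+1$ phases with probability at least $9/10$. For a quadratic max-player, $K=\mathrm{poly}(1/\varepsilon)\log(2d)$ suffices.*

*Proof.* Consider the first $\lfloor2/\eta\rfloor+1$ phases. A particle moves by at most $2r$ per phase. All proposed points therefore have norm at most $R=6/r^2$, and their losses lie in $[-1,1+R]$.

Let $\nu'$ be the population sampled from an accepted proposal $\nu_t$. We claim that, conditionally on the past,
$$\Phi(\nu')\le\Phi(\nu_t)+\eta\tag{2}$$
except with probability $\eta/30$.

Take an $\eta/4$-net of $\mathcal Y$ with at most $(9/\eta)^d$ points. At each net point, Hoeffding's inequality bounds the probability of a sampling error above $\eta/2$ by $\exp(-K\eta^2/(8R^2))$. A union bound gives (2) for the first choice of $K$.

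In the quadratic case $\|A(x)\|\le1/2$, and it is enough to control $f(\nu',0)-f(\nu_t,0)$ and $\lambda_{\max}(\mathbb E_{\nu'}A-\mathbb E_{\nu_t}A)$. The first is handled as above. By the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3), the second exceeds $\eta/2$ with probability at most $d\exp(-K\eta^2/32)$. This gives (2) for the second choice of $K$.

So with probability at least $9/10$, inequality (2) holds at every acceptance in these phases. Each acceptance then gives
$$\Phi(\nu')\le f(\nu_t,y_t)+2\eta\le f_{\rm old}-\eta\le\Phi(\nu)-\eta.$$
Initially $\Phi\le1$, and always $\Phi\ge-1$. There are thus at most $2/\eta$ acceptances. $\square$

*Proof of Theorem 2.3.* Combine Lemmas B.2 and B.3 with the query and storage counts of Appendix A. $\square$

## C Proof of the memory lower bound

**Setting parameters.** We take $n$ larger than an absolute constant, and set
$$m=\Big\lfloor\frac{d-2n-1}2\Big\rfloor\ge\frac d3,\qquad\beta=n^{-3},\qquad\alpha=n^{-C_1},\qquad\varepsilon=n^{-C},\qquad\delta=\varepsilon^{1/4}.$$
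The constant $C_1$ is chosen large in Lemma C.3, and then $C$ is chosen large in Lemma C.4. The notation $O(\cdot)$ hides absolute constants. We write $X\lesssim X'$ if $X\le n^{O(1)}X'$, with an exponent independent of $C_1$, $C$ and $d$.

### C.1 The loss

**The graph.** In the pebble game on a directed acyclic graph, a pebble may be placed on a vertex whose parents are all pebbled, and any pebble may be removed. We use the theorem of Paul et al. (1977):

> There is $c_1>0$ such that, for every large $n$, some $n$-vertex directed acyclic graph of in-degree at most two has a vertex that cannot be pebbled, starting from no pebbles, with fewer than $c_1n/\log n$ pebbles.

Keep this vertex and its ancestors, and pad with isolated vertices. We may then assume that the vertex set is $[n]$, that edges go from smaller to larger vertices, and that the hard vertex is $n$. A non-source $j$ has parents $\pi_1(j)$ and $\pi_2(j)$, which may coincide.

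**The keys.** Let $\mathcal C$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise inner products below $1/2$. By Hoeffding's inequality, each codeword excludes at most an $e^{-m/8}$ fraction of the cube. Hence $|\mathcal C|\ge e^{m/8}\ge2^{d/20}$.

A vector in the unit ball has inner product at least $7/8$ with at most one codeword, since distinct codewords satisfy $\|\kappa+\kappa'\|<\sqrt3<7/4$.

Draw the keys $\kappa_1,\dots,\kappa_n$ independently and uniformly from $\mathcal C$. They are the only randomness in the loss.

**The min-player's state.** Let $\mathcal D$ be the set of all $u=(z,p,\lambda,w^1,w^2)$ with
$$z\in[-1,1]^n,\qquad p\in[0,2]^n,\qquad\lambda\in[0,1],\qquad w^h\in\mathbb R^m,\ \|w^h\|\le1.$$
Write $x=(\theta,\omega^1,\omega^2)\in\mathbb R^{2n+1}\times\mathbb R^m\times\mathbb R^m$, ignoring a possible spare coordinate. We define $u(x)\in\mathcal D$ as follows. Each scalar coordinate is the cosine of its own angle $\theta_i$, mapped affinely onto its interval. The registers are $w^h=\omega^h/\psi(\omega^h)$. The first three derivatives of $u(x)$ have norm $O(1)$.

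**Gates and broadcasts.** Let $\varphi(s)=\max\{0,8s-7\}^4$. Put $t_j\equiv1$ if $j$ is a source, and otherwise
$$t_j(w)=\varphi(\langle w^1,\kappa_{\pi_1(j)}\rangle)\,\varphi(\langle w^2,\kappa_{\pi_2(j)}\rangle)\in[0,1].$$
Let $B(p,w)$ be the $n\times(d-n)$ matrix whose $j$th row, padded with zeros, is
$$\Big(p_j,\ \ \beta p_jt_j(w)\kappa_j-\beta^2\sum_{(i,h):\,\pi_h(i)=j}p_iw^h\Big).$$
Set
$$g(p,w)=4\Big(\sum_jp_j-1\Big)^2-\beta\|p\|^2-\beta\sum_jp_jt_j(w).$$

**The game.** For $y=(\ell,v)\in\mathbb R^n\times\mathbb R^{d-n}$ in the unit ball, define
$$F=\|z\|^4+\frac{2\alpha^2}{n}\,g(p,w)+y^\top\begin{pmatrix}I+zz^\top-\frac{\|z\|^2}{n}I&\alpha B\\ \alpha B^\top&0\end{pmatrix}y .$$
Choose $N=n^{O(1)}$ to bound $F$ and its first three derivatives. The keys are unit vectors, so $N$ can be taken independent of $d$. Finally, let
$$f_0(u,y)=(1-\lambda)\frac FN+\lambda\big(5-10\,t_n(w)\big)+\lambda(1-\lambda),$$
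$$f(x,y)=c_0\Big[f_0(u(x),y)+\delta\psi(\omega^1)+\delta\psi(\omega^2)\Big].$$
For a small absolute constant $c_0$, this loss satisfies Assumption 2.1. Its max-player is quadratic.

### C.2 The local equilibria

Call $u\in\mathcal D$ *$\sigma$-stable* for a function $H$ if the following two conditions hold.

- **(a)** $\langle\nabla H(u),u'-u\rangle\ge-\sigma$ whenever $u'\in\mathcal D$ differs from $u$ in one scalar coordinate or in one register.
- **(b)** $e^\top\nabla^2H(u)\,e\ge-\sigma\|e\|^2$ whenever $e$ is supported on scalar coordinates that are at distance at least $\sigma$ from both ends of their intervals.

We use the same definition for functions of only some of the variables. Increasing $\sigma$ weakens both conditions.

**Proposition C.1.** *If $x$ is an $\varepsilon$-local minimum of $f(\cdot,\mu)$, then $u(x)$ is $O(\varepsilon^{1/6})$-stable for $H=f_0(\cdot,\mu)$. Moreover, $\delta\psi(\omega^h)=O(\varepsilon^{1/6})$ for $h=1,2$.*

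*Proof.* The gradient and Hessian of $H$ have norm $O(1)$. After an affine change we may write each scalar coordinate as $u_i=\cos\theta_i$. The gradient condition gives $|\partial_iH\sin\theta_i|=O(\varepsilon)$.

*Condition (a) for scalars.* This is immediate if $|\partial_iH|\le\sqrt\varepsilon$. Otherwise $\sin^2\theta_i=O(\varepsilon)$. The diagonal Hessian entry $\partial_{ii}H\sin^2\theta_i-u_i\partial_iH$ is at least $-O(\varepsilon)$, so $u_i\partial_iH\le O(\varepsilon)$. Since $|u_i\partial_iH|\ge\sqrt\varepsilon/2$, this product is negative. Hence
$$\partial_iH\cdot(u_i'-u_i)\ge-|\partial_iH|(1-|u_i|)\ge-O(\varepsilon).$$

*Condition (b).* The coordinates in question have $\sin^2\theta_i\ge\sqrt\varepsilon$, so $|\partial_iH|=O(\varepsilon^{3/4})$. Apply the Hessian condition to the angular direction $a_i=-e_i/\sin\theta_i$. This gives
$$e^\top\nabla^2H\,e\ge-O(\varepsilon^{3/4})\|a\|^2\ge-O(\varepsilon^{1/4})\|e\|^2 .$$

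*Condition (a) for registers.* Omit the index $h$ and write $\psi=\psi(\omega)$, so that $1-\|w\|^2=\psi^{-2}$. The Jacobian of $\omega\mapsto w$ is $J=(I-ww^\top)/\psi$. Its eigenvalues are $\psi^{-1}$ and $\psi^{-3}$, and $Jw=\psi^{-3}w$. The gradient condition reads
$$\|J\nabla_wH+\delta w\|=O(\varepsilon).$$
Either $\psi\le2$ or $\|w\|\ge1/2$, so this forces $\psi=O(1/\delta)$. Multiplying by $J^{-1}$,
$$\|\nabla_wH+\delta\psi^3w\|=O(\varepsilon/\delta^3)=O(\varepsilon^{1/4}).$$
This improves the bound to $\psi=O(\delta^{-1/3})$, and hence $\delta\psi=O(\varepsilon^{1/6})$. For $\|w'\|\le1$ we have $\langle w,w'-w\rangle\le\psi^{-2}$. Therefore
$$\langle\nabla_wH,w'-w\rangle\ge-\delta\psi-O(\varepsilon^{1/4}).\qquad\square$$

**Lemma C.2.** *Let $\nu$ be a mixture of pairs $(p,w)$, and let $\bar B=\mathbb E_\nu B$. Suppose that every point in its support is $\beta^4$-stable for*
$$U(p,w)=g(p,w)+\langle B(p,w),\bar B\rangle.$$
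*Then some point in the support has $t_n\ge9/10$.*

*Proof.* Write the $j$th row of $\bar B$ as $(\bar p_j,b_j)$, and let $\gamma_j=\mathbb E_\nu[p_jt_j]$. Then
$$\|b_j-\beta\gamma_j\kappa_j\|\le4n\beta^2,\qquad\|b_j\|\le3\beta.\tag{3}$$
With $P=\sum_jp_j$, we have
$$U=4(P-1)^2-\beta\|p\|^2+\sum_jp_jV_j(w),$$
where
$$V_j(w)=\bar p_j-\beta t_j(w)\big(1-\langle\kappa_j,b_j\rangle\big)-\beta^2\sum_{h}\langle w^h,b_{\pi_h(j)}\rangle.$$
The last sum is empty for a source. By (3), $|V_j-\bar p_j|\le2\beta$ and $\|\nabla V_j\|\le1$. Also
$$\partial_{p_j}U=8(P-1)-2\beta p_j+V_j.$$

*Each point has one label.* Suppose $P\ge3/2$. Then all these derivatives are at least $1$, and setting the largest $p_j$ to zero violates (a). Suppose $P\le1/2$. Then they are all at most $-1$, and setting any $p_j$ to $2$ violates (a). So $1/2<P<3/2$.

Along a direction that adds $1$ to $p_i$ and subtracts $1$ from $p_j$, the second derivative of $U$ is $-4\beta$. By (b), at most one coordinate of $p$ is at least $\beta^4$. Thus one coordinate lies in $[1/3,3/2]$ and all others are below $\beta^4$. Call its index the *label* of the point.

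*Every label occurs.* At a point with label $j$, condition (a) gives $\partial_{p_j}U\le3\beta^4$, and $\partial_{p_i}U\ge-2\beta^4$ for all $i$. Subtracting gives
$$\bar p_j\le\bar p_i+8\beta\quad\text{for all }i.$$
The largest $\bar p_j$ is at least $1/(2n)>\beta^4$, so its index occurs as a label. Consequently $\bar p_i\ge1/(3n)$ for every $i$, and every $i$ occurs as a label.

*Every key is broadcast.* We show by induction on $j$ that each point with label $j$ has $t_j\ge9/10$. This is trivial for sources. Let $j$ be a non-source, and let $i=\pi_h(j)$. The induction hypothesis gives
$$\gamma_i\ge\tfrac9{10}(\bar p_i-\beta^4)\ge\frac1{4n}.$$
The gradient $\nabla_{w^h}t_j$ is a nonnegative multiple of $\kappa_i$. So at a point with label $j$, the bounds (3) give
$$\nabla_{w^h}U=-\Gamma\kappa_i+E,\qquad\Gamma\ge p_j\beta^3\gamma_i\ge\frac{\beta^3}{12n},\qquad\|E\|\le7n\beta^4.$$
Here the error in (3) contributes at most $6n\beta^4$ to $E$, and the other coordinates of $p$ contribute at most $n\beta^4$.

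Apply (a) with $w^h$ replaced by $\kappa_i$. It yields $\Gamma(1-\langle w^h,\kappa_i\rangle)\le15n\beta^4$, so
$$1-\langle w^h,\kappa_i\rangle\le180n^2\beta=180/n.$$
This holds for both registers, so $t_j\ge9/10$ for large $n$. Taking $j=n$ proves the lemma. $\square$

**Lemma C.3.** *Let $C_1$ be large enough. Let $\nu$ be a mixture of triples $(z,p,w)$, each $\alpha^3$-stable for $F(\cdot,\mu)$, and suppose that $F(\nu,\mu)\ge\max_yF(\nu,y)-\alpha^3$. Then the $(p,w)$-marginal of $\nu$ satisfies the hypothesis of Lemma C.2.*

*Proof.* Define
$$W=\mathbb E_\mu\ell\ell^\top,\quad Y=\mathbb E_\mu\ell v^\top,\quad Q=W-\tfrac{\operatorname{tr}W}{n}I,\quad\bar Z=\mathbb E_\nu\Big[zz^\top-\tfrac{\|z\|^2}{n}I\Big].$$
Then
$$F(\cdot,\mu)=\|z\|^4+z^\top Qz+\frac{2\alpha^2}{n}\Big(g+\Big\langle B,\frac n\alpha Y\Big\rangle\Big)+\operatorname{tr}W.\tag{4}$$
Let $\bar A$ be the $\nu$-average of the matrix in the definition of $F$, and let $\Lambda$ be its largest eigenvalue. Since $\bar Z$ has trace zero, $\Lambda\ge1$. The best-response hypothesis says
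$$\mathbb E_\mu\,y^\top\bar Ay\ge\Lambda-\alpha^3.\tag{5}$$

*The max-player nearly plays top eigenvectors.* Since $\|y\|\le1$, inequality (5) implies
$$\mathbb E\|y\|^2\ge1-\alpha^3,\qquad\mathbb E\,y^\top(\Lambda I-\bar A)y\le\alpha^3.$$
The matrix $\Lambda I-\bar A$ is positive semidefinite and has norm $\lesssim1$. Hence $\mathbb E\|(\Lambda I-\bar A)y\|^2\lesssim\alpha^3$. The lower block of this vector is $\Lambda v-\alpha\bar B^\top\ell$. By Cauchy–Schwarz and $\|\bar B\|_F\lesssim1$,
$$\Big\|Y-\frac\alpha\Lambda W\bar B\Big\|_F\lesssim\alpha^{3/2},\qquad\mathbb E\|v\|^2\lesssim\alpha^2,\qquad|1-\operatorname{tr}W|\lesssim\alpha^2.\tag{6}$$

*The variable $z$ is small on average.* We have
$$\mathbb E\,y^\top\bar Ay=\operatorname{tr}W+\langle\bar Z,W\rangle+2\alpha\langle\bar B,Y\rangle .$$
Together with (5) and $\operatorname{tr}W\le1\le\Lambda$, this gives $-\langle\bar Z,W\rangle\lesssim\alpha$.

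Apply (a) to each coordinate of $z$, replacing it by zero, and sum. This gives
$$4\|z\|^4+2z^\top Qz\le n\alpha^3.$$
Now average over $\nu$ and use $\mathbb E_\nu z^\top Qz=\langle\bar Z,W\rangle$. We obtain $\mathbb E\|z\|^4\lesssim\alpha$. Therefore
$$\mathbb E\|z\|^2\lesssim\sqrt\alpha,\qquad0\le\Lambda-1\le\|\bar Z\|+\alpha\|\bar B\|\lesssim\sqrt\alpha.\tag{7}$$

*The matrix $W$ is nearly isotropic.* By (7), some point in the support has $\|z\|^2\lesssim\sqrt\alpha$. Condition (b) applies there to all coordinates of $z$, and gives
$$2Q+4\|z\|^2I+8zz^\top\succeq-\alpha^3I.$$
So $-\lambda_{\min}(Q)\lesssim\sqrt\alpha$. Since $Q$ is an $n\times n$ matrix of trace zero, $\|Q\|\lesssim\sqrt\alpha$. With (6), this gives $\|W-I/n\|\lesssim\sqrt\alpha$.

Combining the last bound with (6) and (7),
$$\Big\|\frac n\alpha Y-\bar B\Big\|_F\lesssim\sqrt\alpha .$$
Divide (4) by $2\alpha^2/n$. Its $(p,w)$-part then differs from $U$ by a function whose first two derivatives are $\lesssim\sqrt\alpha$. Each point in the support is therefore stable for $U$ with a parameter $\lesssim\sqrt\alpha$. For large $C_1$ this parameter is at most $\beta^4$. $\square$

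**Lemma C.4.** *For large enough $C$, parts 1 and 2 of Theorem 2.5 hold for every choice of keys. Moreover, if $t_n=0$ at $x$, then $f(x,y)\ge f^\star+3c_0$ for all $y$.*

*Proof.* Let $\Psi=\delta\psi(\omega^1)+\delta\psi(\omega^2)$. The function $5-10t_n+\Psi$ of $(\omega^1,\omega^2)$ is coercive, so it attains a minimum $v^\star$. Since $\delta$ is small, $v^\star\in[-5,-4]$. For all $x,y$,
$$f(x,y)/c_0\ge(1-\lambda)(F/N+\Psi)+\lambda(5-10t_n+\Psi)\ge-(1-\lambda)+\lambda v^\star\ge v^\star.$$
A point $x^\star$ with $\lambda=1$ and minimizing registers attains $v^\star$ for every $y$. Thus every $(x^\star,y)$ is a global saddle point, and $f^\star=c_0v^\star$. If $t_n=0$, the first inequality gives $f/c_0\ge-1\ge v^\star+3$. This proves part 1 and the last claim.

Now let $(\nu,\mu)$ be an $\varepsilon$-local equilibrium. By Proposition C.1, each point in the support of $\nu$ is $\sigma$-stable for $f_0(\cdot,\mu)$ and has $\Psi\le\sigma$, where $\sigma=O(\varepsilon^{1/6})$. We have
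$$\partial_\lambda f_0=-F/N+6-10t_n-2\lambda,\qquad\partial_\lambda^2f_0=-2.$$
By (b), each point is either *low*, with $\lambda<\sigma$, or *high*, with $\lambda>1-\sigma$.

*High points are almost optimal.* At a high point, (a) gives $\partial_\lambda f_0\le2\sigma$, so $t_n\ge1/4$. Since $\varphi'\ge32\varphi$ on $[-1,1]$, we get
$$\nabla_{w^h}f_0=-\Gamma\kappa_{\pi_h(n)}+E,\qquad\Gamma\ge1,\quad\|E\|=O(\sigma).$$
Condition (a) then gives $\langle w^h,\kappa_{\pi_h(n)}\rangle\ge1-O(\sigma)$, so $t_n\ge1-O(\sigma)$. Hence, for all $y$ and large $C$,
$$f(x,y)\le c_0(-5+O(\sigma))\le f^\star+1/n .$$

*Low points have little mass.* At a low point, (a) gives $\partial_\lambda f_0\ge-2\sigma$, so $t_n\le4/5$. Suppose that the low points have total mass $\rho>1/n$, and let $\nu_0$ be $\nu$ conditioned on them.

The function $f(\nu,y)/c_0$ equals $\rho F(\nu_0,y)/N$, up to a term independent of $y$ and an error $O(\sigma)$. So $\mu$ is an $O(nN\sigma)$-best response to $\nu_0$ in the game $F$. At a low point, with $\lambda$ frozen, the first two derivatives of $f_0-F/N$ are $O(\sigma)$. So each low point is $O(N\sigma)$-stable for $F(\cdot,\mu)$.

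For large $C$, both parameters are at most $\alpha^3$. Lemmas C.3 and C.2 then produce a low point with $t_n\ge9/10$, a contradiction. Thus $\rho\le1/n$, which proves part 2. $\square$

### C.3 From an algorithm to a pebbling

A query *presents* vertex $j$ if $\langle w^h,\kappa_j\rangle\ge7/8$ for some $h$. It *reveals* $j$ if it presents all parents of $j$. In particular, every query reveals all sources.

If a query does not reveal $j$, then $t_j$ vanishes in a neighborhood of the query. The keys enter the loss only through the functions $t_j$ and $t_j\kappa_j$. The oracle's answer is therefore determined by the query and the following data:

- which vertices each register presents;
- the keys of the revealed vertices.

The key of a presented vertex can be decoded from the query itself.

**Lemma C.5.** *For a small enough $c>0$, an $S$-bit algorithm with $S\le c\,dn/\log n$ and $q\le2^{d/50}$ queries reveals vertex $n$ with probability at most $2\cdot2^{-d/40}$.*

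*Proof.* Fix the random tape. For $0\le\tau<q$, let $R_\tau$ be the set of vertices $j$ with the following property: some query after time $\tau$ presents $j$, and no earlier query after time $\tau$ reveals $j$.

*The sets $R_\tau$ are small.* Fix $\tau$ and a memory state, and run the algorithm from this time and state. Fix a set $I$ of $k$ vertices, and fix a time $\tau_j>\tau$ and a register $h_j$ for each $j\in I$. Consider the event that, for every $j\in I$, vertex $j$ is first presented at time $\tau_j$, is presented there by register $h_j$, and is not revealed earlier in this run.

We claim that, given the keys outside $I$, at most one assignment of keys to $I$ makes this event occur. Take two such assignments, and suppose that their runs have made the same queries up to and including the current one. Suppose the current query presents or reveals some $j\in I$ in either run. Then $\tau_j$ is at most the current time, so query $\tau_j$ is common to both runs. Decoding its register $h_j$ shows that the two assignments agree on $\kappa_j$.

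It follows that each register of the current query presents the same vertices in both runs, and that the revealed keys agree. The answers are therefore equal. By induction the two runs coincide, and decoding the queries $\tau_j$ shows that the two assignments are equal. This proves the claim.

The event thus has probability at most $|\mathcal C|^{-k}$. A union bound over $I$, the times and the registers shows that this run has $|R_\tau|\ge k$ with probability at most
$$\big(2nq/|\mathcal C|\big)^k\le2^{-dk/40}.$$
Take $k=\lceil40S/d\rceil+2$, and sum over the $q$ times and the $2^S$ states. Except with probability $2^{-d/40}$, the actual run has $|R_\tau|<k$ for every $\tau$.

The initial state does not depend on the keys. The same bound with $k=1$ therefore gives $R_0=\emptyset$, except with probability $2^{-d/40}$.

*The sets $R_\tau$ form a pebbling.* Every vertex presented by query $\tau+1$ lies in $R_\tau$. If $j\in R_{\tau+1}\setminus R_\tau$, then query $\tau+1$ must reveal $j$, so the parents of $j$ lie in $R_\tau$. We can thus pass from $R_\tau$ to $R_{\tau+1}$ legally, by first placing the new pebbles and then removing the old ones. If query $\tau+1$ reveals $n$, then a pebble can be placed on $n$ from the configuration $R_\tau$.

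Outside the two exceptional events, revealing $n$ therefore gives a pebbling of $n$, starting from no pebbles, with at most $2k$ pebbles. For small $c$ and large $n$ we have $2k<c_1n/\log n$, so no such pebbling exists. $\square$

*Proof of Theorem 2.5.* Parts 1 and 2 are Lemma C.4. For part 3, treat the output $\hat x$ as one more query. By Lemma C.5, except with probability $2\cdot2^{-d/40}$, this query does not reveal vertex $n$. In that case $t_n=0$ at $\hat x$, and Lemma C.4 gives
$$\max_yf(\hat x,y)\ge f^\star+3c_0.$$
Choosing $c$ small enough, and then $C$ large enough, completes the proof. $\square$
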